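\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Maximum likelihood predictives in exponential families]{Maximum likelihood predictives in exponential families are exchangeable up to an equivalent change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\nu_\theta:\theta\in\Theta)$ be a minimal $d$-dimensional exponential family, either full or subject to a closed convex constraint on the natural parameter. Starting from any sample for which the maximum likelihood estimate exists, generate further observations by the predictive distributions
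$$\alpha_n=\nu_{\theta_n},$$
where $\theta_n$ is the maximum likelihood estimate based on the first $n$ observations. We prove that the law of this sequence has the same null sets as the exchangeable law obtained from the flat prior. No steepness, moment or boundedness condition is required, and the initial sample may be small. In particular, the predictives never collapse: $\theta_n$ converges a.s.\ to an interior point of $\Theta$, and the limit has an almost everywhere positive density on $\Theta$. Moreover, $\alpha_n$ converges in total variation a.s.\ to some $\alpha$, and the expected Kullback--Leibler divergence of $\alpha$ from $\alpha_n$ is at most $\frac d2\log(1+\frac1n)$. The results apply to predictives driven by skewness and kurtosis, to graphical models, and to canonical generalized linear models with resampled covariates.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

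\noindent Let $X_1,X_2,\ldots$ take values in a standard Borel space $(S,\mathcal{B})$, and suppose that the first $s$ of them have been observed. A law for the remaining ones can be specified through the {\em predictive distributions}
$$\alpha_n(\cdot)=P\bigl(X_{n+1}\in\cdot\mid X_1,\ldots,X_n\bigr),\qquad n\ge s;$$
see \cite{BDLPR}. If $\alpha_n$ converges, the law of its limit can be used as a posterior distribution. Simulating this law is the {\em predictive resampling} method of Fong, Holmes and Walker \cite{FHW}.

\medskip

\noindent Garelli, Leisen, Pratelli and Rigo \cite{GLPR} take $\alpha_n$ to be the Gaussian law, or a member of another location--scale family, having the current sample mean and covariance matrix. They obtain convergence in total variation to a non-degenerate law and, in the Gaussian case, every rate slower than $n^{-1/2}$. Their guiding principle is that a predictive only needs to retain those features of the data one wants to estimate. They leave open how to treat other features, such as skewness and kurtosis, and how to treat regression.

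\medskip

\noindent There is a canonical way to apply this principle to any statistic $T:S\to\R^d$. Take the exponential family $(\nu_\theta)$ generated by $T$ and let $\alpha_n=\nu_{\theta_n}$, where $\theta_n$ is the maximum likelihood estimate (MLE). Then $\alpha_n$ depends on the data only through the sample mean of $T$. This paper describes the long-run behavior of this rule for an arbitrary $T$.

\subsection{The problem of collapse}

For the rule to yield a posterior on $\theta$, the limit of $\alpha_n$ has to stay in the model. This does not follow from the consistency of the MLE, since the observations are generated by the estimates themselves. A priori, $\theta_n$ could reach the boundary of the parameter space. It could also go to infinity, with $\alpha_n$ approaching one of the degenerate laws in the closure of the family \cite{CM}. Martingale convergence does not exclude this.

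\begin{example}\label{bern}
Let $\alpha_n$ be Bernoulli with mean $M_n$, where $0<M_s<1$ and
$$M_{n+1}=M_n+\frac{a}{n+1}\,(X_{n+1}-M_n),\qquad 1\le a<s+1.$$
Then $(M_n)$ is a bounded martingale with square summable steps. For $a=1$ it is the MLE, and its limit has a beta law. For $a>1$, one has $M_n=O(n^{-a})$ along a run of zeros. Hence, with positive probability, all future observations are $0$ and $M_n\to0$. So the MLE lies exactly at the threshold of collapse.
\end{example}

\noindent In \cite{GLPR}, collapse is ruled out by a product formula for the determinant of the sample covariance matrix. Nothing similar is available for a general $T$. Parametric plug-in predictives are studied in \cite{HW} and \cite{FY}. Fong and Yiu \cite{FY} prove convergence and central limit theorems under a uniform integrability condition, which they verify through a growth bound on fourth moments.

\medskip

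\noindent The same recursion, with observations added in batches, describes a generative model retrained on its accumulated output. In that setting, Dey and Donoho \cite{DD} treat exponential families for a fixed number of generations as the initial sample size diverges. Barzilai and Shamir \cite{BS} give high-probability bounds for smooth models, when the sample size is at least polylogarithmic in the number of generations. They also construct non-exponential models which do collapse. These results do not decide whether collapse has probability zero, over an infinite horizon, for a given initial sample.

\subsection{Our contribution}

We show that collapse has probability zero in every finite-dimensional exponential family, full or convexly constrained, as soon as the initial MLE exists. In fact, the law $P$ of the sequence is {\em equivalent} to the exchangeable law $P^*$ obtained from the flat prior (Theorem \ref{main}). Every almost sure property of the Bayesian model therefore holds for the predictive one. We also give a non-asymptotic rate, which depends on the family only through its dimension (Theorem \ref{rate}), and we show that the two posteriors merge in total variation (Theorem \ref{merge}).

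\medskip

\noindent Comparing plug-in and Bayesian forecasts through equivalence of their laws is an idea of Dawid \cite{DAW}. The relation $P^*\ll P$ follows from classical asymptotics, because under $P^*$ the MLE is known to converge to an interior point. The new part is $P\ll P^*$, for which one has to control the process where classical asymptotics fail.

\medskip

\noindent The proof goes as follows. From any state, however irregular, the process has a positive chance of entering a very long period during which the plug-in and the Bayesian predictives nearly agree. By a compactness argument, these periods fill almost all the time on a logarithmic scale. Hence, the divergence of $P$ from $P^*$ up to time $n$ is $o(\log n)$. On the other hand, collapse would force an event whose $P^*$-probability is a negative power of $n$, and this would require a divergence of order $\log n$.

\section{Results}\label{results}

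\noindent The results are stated here and illustrated in Section \ref{illus}. Their proofs are in the Appendix.

\subsection{Preliminaries and notation}

For probability measures $\mu$ and $\nu$, we write
$$\norm{\mu-\nu}=\sup_A\abs{\mu(A)-\nu(A)},\quad K(\mu,\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu,\quad H^2(\mu,\nu)=\int\bigl(\sqrt{d\mu}-\sqrt{d\nu}\bigr)^2,$$
with $K(\mu,\nu)=\infty$ unless $\mu\ll\nu$. Fix a $\sigma$-finite measure $\lambda$ on $\mathcal B$, a measurable map $T:S\to\R^d$ and a closed convex set $\Gamma\subset\R^d$. Let $\Theta$ be the set of those $\theta\in\Gamma$ for which
$$\Lambda(\theta)=\log\int e^{\theta\cdot T}d\lambda$$
is finite, and put $\Lambda=\infty$ outside $\Theta$. For $\theta\in\Theta$, let $\nu_\theta$ have density $p_\theta=e^{\theta\cdot T-\Lambda(\theta)}$ with respect to $\lambda$. The full family corresponds to $\Gamma=\R^d$. Define
$$M_n=\frac1n\sum_{i=1}^nT(X_i)\quad\text{and}\quad\ell_n(\theta)=\theta\cdot M_n-\Lambda(\theta).$$
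The values $X_1,\ldots,X_s$ are fixed, with $s\ge1$. Throughout, we assume:
\begin{itemize}
\item[(i)] $\Theta$ has non-empty interior, and $v\cdot T$ is not $\lambda$-a.e.\ constant for any $v\ne0$;
\item[(ii)] $\ell_s$ attains its maximum.
\end{itemize}
Condition (i) just says that $d$ is the true dimension of the family. Condition (ii) is needed to define $\alpha_s$. It holds if $M_s$ is interior to the convex hull of the support of $\lambda\circ T^{-1}$; see \cite[Chapter 9]{BN}.

\subsection{Definition and asymptotics of the predictive distributions}

For every $n\ge s$, the function $\ell_n$ has a.s.\ a unique maximizer $\theta_n$; see Remark \ref{exist}. Let $P$ be the law of $(X_n:n>s)$ whose predictives are
$$\alpha_n=\nu_{\theta_n},\qquad n\ge s.$$
Next, let $\pi_n$ be the probability measure on $\Theta$ with density proportional to $e^{n\ell_n}$. This is the posterior for the flat prior, and it is conjugate in the sense of \cite{DY}. The corresponding exchangeable law of $(X_n:n>s)$ and its predictives are
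$$P^*=\int\nu_\theta^\infty\,\pi_s(d\theta)\quad\text{and}\quad\alpha_n^*=\int\nu_\theta\,\pi_n(d\theta).$$
We write $\F_n=\sigma(X_1,\ldots,X_n)$. Unless otherwise stated, $E$ and ``a.s.'' refer to $P$.

\begin{theorem}\label{main}
Under {\rm (i)--(ii)}, $P$ and $P^*$ are mutually absolutely continuous. In particular, $\theta_n$ converges a.s.\ to a random point $\theta_\infty$ of the interior of $\Theta$,
$$M_n\overset{a.s.}\longrightarrow\nabla\Lambda(\theta_\infty)\quad\text{and}\quad\norm{\alpha_n-\alpha}\overset{a.s.}\longrightarrow0\quad\text{where }\alpha=\nu_{\theta_\infty}.$$
The law of $\theta_\infty$ is equivalent to Lebesgue measure on $\Theta$.
\end{theorem}

\noindent Thus, predictive resampling always returns a posterior which has a density and full support. This is true even if $\theta_s$ lies on the boundary of $\Theta$. The next result gives the speed of convergence.

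\begin{theorem}\label{rate}
Under {\rm (i)--(ii)}, for every $n\ge s$,
$$E\bigl\{K(\alpha,\alpha_n)\mid\F_n\bigr\}\le\frac d2\,\log\Bigl(1+\frac1n\Bigr)\quad\text{and}\quad E\bigl\{\norm{\alpha_n-\alpha}^2\mid\F_n\bigr\}\le\frac d{4n}\quad\text{a.s.}$$
Moreover, $2n\,K(\alpha,\alpha_n)$ converges in distribution to the $\chi^2_d$ law.
\end{theorem}

\noindent By the last statement, the constant $d/2$ cannot be lowered for any family. The second bound tells when to stop resampling. At a total sample size $n\ge d/(4\epsilon^2)$, the root mean square total variation error is at most $\epsilon$, whatever the family and the data.

\subsection{Comparison with the Bayesian posterior}

Let $\Pi_n$ be the law of $\theta_\infty$ when resampling is started from $X_1,\ldots,X_n$.

\begin{theorem}\label{merge}
Under {\rm (i)--(ii)}, $\norm{\Pi_n-\pi_n}\to0$ a.s. For Lebesgue-almost every $\theta\in\Theta$, this is also true almost surely when $X_{s+1},X_{s+2},\ldots$ are i.i.d.\ with law $\nu_\theta$.
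\end{theorem}

\section{Illustrations}\label{illus}

\begin{example}[Means and covariances]
For the Gaussian family on $\R^p$, one has $d=p(p+3)/2$, and (ii) means that the initial sample covariance matrix is non-singular. From time $s$ on, $\alpha_n$ is the Gaussian predictive of \cite{GLPR}. Theorem \ref{rate} gives the rate $n^{-1/2}$ itself, and Theorem \ref{main} shows that the limiting mean and covariance have a joint density. Both theorems also hold when prescribed entries of the precision matrix are required to vanish, or to be non-positive. In these graphical models, the MLE generally has no closed form.
\end{example}

\begin{example}[Skewness and kurtosis]
Let $\lambda$ be Lebesgue measure on $\R$ and $T(x)=(x,x^2,x^3,x^4)$. A non-zero, non-negative polynomial of degree at most four has at most two real zeros. Hence, (ii) holds if the sample contains three distinct values. This family is not steep, so $\alpha_n$ need not reproduce the sample moments. By Theorem \ref{main}, however, a.s.\ it reproduces all four of them for all large $n$. The limit has a density proportional to the exponential of a polynomial of degree exactly four, and $E\norm{\alpha_n-\alpha}^2\le1/n$. In the same way, one can use the first $2m$ moments if the sample contains $m+1$ distinct values.
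\end{example}

\begin{example}[Regression]
Let $X_n=(Y_n,Z_n)$, and suppose that the distinct observed covariates $z_1,\ldots,z_m$ span $\R^q$. Draw $Z_{n+1}$ from the current empirical distribution of the covariates. Then draw $Y_{n+1}$ from a generalized linear model, with canonical link and known dispersion, refitted by maximum likelihood. This is our rule for
$$T(y,z)=\bigl(1_{\{z=z_1\}},\ldots,1_{\{z=z_{m-1}\}},\,yz\bigr).$$
So, if the initial fit exists, the regression coefficients converge a.s.\ to a finite limit which has a density. In logistic regression, for instance, they do not diverge, however close the observed data are to being separated.
\end{example}

\section{Discussion}

In an exponential family, the maximum likelihood predictive determines the same null sets as a Bayesian model. Example \ref{bern} shows that this depends on the weights given to the observations, and the examples in \cite{BS} show that some structure is needed on the family.

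\medskip

Our proof relies on the concavity of the log-likelihood and on a finite-dimensional sufficient statistic. It does not cover curved families, mixtures, or the general location--scale predictives of \cite{GLPR}. Also, it does not quantify the equivalence of $P$ and $P^*$. It would be interesting to know whether $K(P,P^*)$ is bounded by a function of $d$ alone.

\bigskip

\begin{center}\textbf{APPENDIX}\end{center}

\medskip

\noindent We use the chain rule for $K$, the joint convexity of $H^2$, and the standard bounds $2\norm{\mu-\nu}^2\le K(\mu,\nu)$, $H^2\le K$, $H(\mu,\nu)\le\norm{d\mu/d\nu-1}_{L^2(\nu)}$ and
\begin{equation}\label{ent}
\mu(A)\,\log\frac1{\nu(A)}\le K(\mu,\nu)+\log2.
\end{equation}
The letters $c$ and $C$ denote positive constants which may change from line to line. We also need three known results.

\begin{itemize}
\item[(A)] (Kabanov, Liptser and Shiryaev; see \cite[Chapter VII, \S6]{SH}.) Let two laws be equivalent on each $\F_n$. If the squared Hellinger distances between their predictives are summable a.s.\ under the first, then the first is absolutely continuous with respect to the second.
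\item[(B)] (Blackwell and Dubins \cite{BD}.) If $P\ll P^*$, then $\norm{P(\cdot\mid\F_n)-P^*(\cdot\mid\F_n)}\to0$ $P$-a.s.
\item[(C)] (\cite[Theorems 7.6 and 7.17]{RW}.) Let $f_k:\R^d\to[0,\infty]$ be convex, with $f_k\le1$ on the unit ball. There is a convex $f$ such that, along a subsequence, $\liminf f_k(u_k)\ge f(u)$ whenever $u_k\to u$, and $f_k\to f$ pointwise off the boundary of $\{f<\infty\}$.
\end{itemize}

\noindent The first lemma is closely related to the self-coupling inequality of Zou, Chen, \"Ozg\"ur and Wang \cite{ZCOW}, by which the Gaussian law needs the most mutual information to reach a given self-correlation. See also the trade-offs between entropy and covariance in \cite{ELD}. We prove the form we need.

\begin{lemma}\label{cramer}
Let $Y$ be a centered, integrable random vector in $\R^d$, and let $I_Y(x)=\sup_u\{u\cdot x-\log Ee^{u\cdot Y}\}$. For $0\le\rho<1$,
$$E\,I_Y(\rho Y)\le-\frac d2\,\log(1-\rho^2).$$
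\end{lemma}

\begin{proof}
Let $Y_m$ be the conditional expectations of $Y$ given finite $\sigma$-fields increasing to $\sigma(Y)$. Then $Y_m\to Y$ a.s., and $0\le I_Y\le I_{Y_m}$ by Jensen's inequality. By lower semicontinuity and Fatou's lemma, we can thus assume that $Y$ takes values in a finite set $\mathcal X$.

Let $\mathcal V$ be the linear space of the functions $b(x,y)=u(x)\cdot y+a_1(x)+a_2(y)$ on $\mathcal X^2$, with $u,a_1,a_2$ arbitrary. For a probability $\mu$ on $\mathcal X$, define
$$\sigma_\mu(b)=\rho\int b(x,x)\,\mu(dx)+(1-\rho)\,\mu^2(b)\quad\text{and}\quad G_\rho(\mu,b)=\sigma_\mu(b)-\log\mu^2(e^b).$$
Let $J(\rho)$ be the supremum of $G_\rho$ over all $\mu$ and all $b\in\mathcal V$. Then $J(0)=0$. Taking $\mu$ to be the law of $Y$ and $b(x,y)=u(x)\cdot y-\log Ee^{u(x)\cdot Y}$ shows that $E\,I_Y(\rho Y)\le J(\rho)$.

We first check that $J(\rho)$ is attained. For fixed $\mu$, the probabilities $\sigma_\mu$ and $\mu^2$ have the same finite support, so $G_\rho(\mu,\cdot)$ has a maximizer $b$. Normalize it so that $\tau=e^b\mu^2$ is a probability. The first order conditions say that $\tau=\sigma_\mu$ on $\mathcal V$. By the Gibbs variational inequality,
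$$\max_bG_\rho(\mu,b)=K(\tau,\mu^2)=\min\bigl\{K(\tau',\mu^2):\tau'=\sigma_\mu\text{ on }\mathcal V\bigr\}.$$
Each such $\tau'$ has both marginals equal to $\mu$. So $K(\tau',\mu^2)$ is twice the entropy of $\mu$ minus the entropy of $\tau'$, which is continuous in $(\mu,\tau')$. If $\mu_m\to\mu$, choose $c_m\to1$ with $\sigma_{\mu_m}\ge c_m\sigma_\mu$. Then $\sigma_{\mu_m}+c_m(\tau-\sigma_\mu)$ is admissible for $\mu_m$ and tends to $\tau$. Hence, $\max_bG_\rho(\mu,b)$ is upper semicontinuous in $\mu$, and it has a maximum.

Let $(\mu,b)$ attain $J(\rho)$, with $\tau$ as above. Take an affine $f$ with $\mu(f)=0$ and $\mu(f^2)=1$. For small $\abs t$, put
$$\mu_t=(1+tf)\,\mu,\qquad h_t=\frac{tf}{1+\rho}-\log(1+tf),\qquad b_t(x,y)=b(x,y)+h_t(x)+h_t(y).$$
Then
$$G_\rho(\mu_t,b_t)=\sigma_{\mu_t}(b)+2\mu_t(h_t)-\log\int e^{t(f(x)+f(y))/(1+\rho)}\,d\tau.$$
Since $f\otimes f\in\mathcal V$, we have $\tau(f\otimes f)=\rho$. So the coefficient of $t^2$ is
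$$(1-\rho)\,\mu^2(b\,f\otimes f)+\Bigl(\frac2{1+\rho}-1\Bigr)-\frac1{1+\rho}.$$
It cannot be positive, so that $\mu^2(b\,f\otimes f)\le\rho/(1-\rho^2)$. Sum over an orthonormal basis of the centered affine functions in $L^2(\mu)$, which has at most $d$ elements. Denoting by $m$ the mean of $\mu$, we get
$$\partial_\rho G_\rho(\mu,b)=\int u(x)\cdot(x-m)\,\mu(dx)=\sum_f\mu^2(b\,f\otimes f)\le\frac{d\,\rho}{1-\rho^2}.$$
As $G_\rho$ is affine in $\rho$, it follows that $J(\rho)\le J(\rho')+(\rho-\rho')\,d\,\rho/(1-\rho^2)$ for $\rho'<\rho$. Sum over a partition of $[0,\rho]$ and let the mesh go to zero.
\end{proof}

\noindent The second lemma is an elementary version of Laplace's method.

\begin{lemma}\label{laplace}
On the ball $\{\abs u\le r\}$ of $\R^m$, suppose that $c\abs u^2\le f(u)\le C\abs u^2$, $c\le w(u)\le C$, and
$$\abs{f(u)-f(-u)}\le C\abs u^3,\qquad\abs{w(u)-w(-u)}\le C\abs u.$$
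If $\Delta$ has density proportional to $we^{-tf}$ on this ball and $t\ge1$, then $\abs{E\Delta}+E\abs\Delta^2\le C'/t$, where $C'$ depends only on $c,C,r,m$.
\end{lemma}

\begin{proof}
The normalizing constant is at least a multiple of $t^{-m/2}$. The function $we^{-tf}$ is at most $Ce^{-ct\abs u^2}$, and its odd part is at most a multiple of $(\abs u+t\abs u^3)e^{-ct\abs u^2}$. Integrate these two bounds against $\abs u^2$ and $\abs u$, respectively.
\end{proof}

\noindent From now on, we write
$$g_n(\theta)=n\bigl\{\ell_n(\theta_n)-\ell_n(\theta)\bigr\}\quad\text{and}\quad\delta_n=n\,K(\alpha_n,\alpha_n^*).$$

\begin{remark}\label{exist}
The function $-\ell_n$ is lower semicontinuous, and it is strictly convex on $\Theta$ by (i). If it has a minimizer, this is unique, and so $-\ell_n(\theta)\ge c\abs\theta-C$. If $x$ is in the support of $\lambda\circ T^{-1}$, then $\Lambda(\theta)-\theta\cdot x\ge-\epsilon\abs\theta-C_\epsilon$ for every $\epsilon>0$. By induction, $\theta_n$ exists a.s.\ for every $n\ge s$, and $\pi_n$ has a bounded density with exponential tails. Note also that $P$ and $P^*$ are equivalent on each $\F_n$, and that their conditional laws given $\F_n$ depend only on the {\em state} $(n,M_n)$.
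\end{remark}

\begin{lemma}\label{super}
For each $\theta\in\Theta$,
\begin{equation}\label{twoK}
K(\alpha_n,\nu_\theta)\le g_n(\theta)/n,
\end{equation}
and $g_n(\theta)/n+\frac d2\log(1+1/n)$ is a non-negative $P$-supermartingale. Moreover, $M_n$ converges a.s., and $\alpha_n$ converges in total variation a.s.\ to a random probability measure $\alpha$ which satisfies the two inequalities of Theorem \ref{rate}.
\end{lemma}

\begin{proof}
Put $v=\theta-\theta_n$. Since $\theta_n$ maximizes $\ell_n$, for $0<t\le1$ we have
$$v\cdot M_n\le\frac1t\log\int e^{tv\cdot T}d\alpha_n\le\int\frac{e^{tv\cdot T}-1}t\,d\alpha_n.$$
Let $t\downarrow0$. By monotone convergence, $v\cdot T$ is $\alpha_n$-integrable. Since $\Theta$ has interior points, $m_n=\int T\,d\alpha_n$ exists, and
\begin{equation}\label{opt}
(\theta-\theta_n)\cdot(M_n-m_n)\le0\quad\text{for all }\theta\in\Theta.
\end{equation}
This is the same as \eqref{twoK}.

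Let $\rho=1/(n+1)$ and $Y=T(X_{n+1})-m_n$, and argue conditionally on $\F_n$. Since $M_{n+1}=m_n+\rho Y+(1-\rho)(M_n-m_n)$, inequality \eqref{opt} gives
$$\ell_{n+1}(\theta_{n+1})-\ell_{n+1}(\theta_n)\le I_Y(\rho Y).$$
In addition, by \eqref{twoK},
$$E\bigl\{\ell_{n+1}(\theta_n)-\ell_{n+1}(\theta)\mid\F_n\bigr\}=(1-\rho)\,\frac{g_n(\theta)}n+\rho\,K(\alpha_n,\nu_\theta)\le\frac{g_n(\theta)}n.$$
The supermartingale property now follows from Lemma \ref{cramer} and the identity
$$-\log(1-\rho^2)=\log\Bigl(1+\frac1n\Bigr)-\log\Bigl(1+\frac1{n+1}\Bigr).$$
In particular, $g_n(\theta)/n$ converges a.s. Using $d+1$ affinely independent values of $\theta$ shows that $M_n$ converges a.s.

Finally, condition on $\F_n$ and take $\theta=\theta_n$. By \eqref{twoK} and the maximal inequality,
$$P\Bigl(\sup_{N\ge n}K(\alpha_N,\alpha_n)>x\Bigr)\le\frac d{2nx}.$$
So the decreasing sequence $\sup_{N,N'\ge n}\norm{\alpha_N-\alpha_{N'}}$ tends to $0$ a.s., and $\alpha$ exists. We also have $E\{K(\alpha_N,\alpha_n)\mid\F_n\}\le\frac d2\log(1+1/n)$ for $N\ge n$. Let $N\to\infty$, and use Fatou's lemma, the lower semicontinuity of $K$ and Pinsker's inequality.
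\end{proof}

\noindent Since $g_n$ is convex and vanishes at $\theta_n$, a change of variables yields
\begin{equation}\label{homo}
\int f\,d\pi_n\ge u^d\int f\bigl(\theta_n+u(\theta-\theta_n)\bigr)\,e^{(1-u)g_n(\theta)}\,\pi_n(d\theta)
\end{equation}
for $f\ge0$ and $0<u\le1$. Taking $f=1$, applying Jensen's inequality and letting $u\uparrow1$, we obtain
\begin{equation}\label{meang}
\int g_n\,d\pi_n\le d.
\end{equation}

\begin{lemma}\label{KH}
One has $\delta_n\le d$. For each $\epsilon>0$, there is $C=C(\epsilon,d)$ such that $\delta_n\le\epsilon+C\,nH^2(\alpha_n,\alpha_n^*)$.
\end{lemma}

\begin{proof}
Let $Z=\log(d\alpha_n/d\alpha_n^*)$ and $D=\int\log(p_{\theta_n}/p_\theta)\,\pi_n(d\theta)$. By \eqref{homo}, the concavity of $\theta\mapsto\log p_\theta$ and Jensen's inequality, $e^{-Z}\ge u^de^{-uD}$. Thus, $Z\le D$, and $Z\le1+d\log D$ on $\{D\ge1\}$.

Let $\Phi(x)=x-1+e^{-x}\ge0$. Since $\int e^{-D}d\alpha_n\le1$, formulas \eqref{twoK} and \eqref{meang} give
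$$\int\Phi(D)\,d\alpha_n\le\int D\,d\alpha_n\le\frac dn.$$
In particular, $\delta_n\le d$. Choose $b$ so large that $\Phi(Z)\le(\epsilon/d)\,\Phi(D)$ on $\{Z>b\}$. On $\{Z\le b\}$, we have $\Phi(Z)\le C(1-e^{-Z/2})^2$. To conclude, note that $\delta_n=n\int\Phi(Z)\,d\alpha_n$.
\end{proof}

\noindent The next lemma is the core of the proof.

\begin{lemma}\label{runs}
Fix $\epsilon>0$, and take any sequence of states $(n_k,M^{(k)})$ at which the MLE exists, with $n_k\to\infty$. Let $P_k$ be the law of the process started at the $k$-th state. There are a subsequence, an integer $a\ge2$ and a number $c_0>0$ such that, for every integer $L>a$,
$$\liminf_kP_k\bigl(\delta_N\le\epsilon\text{ for all }an_k\le N\le Ln_k\bigr)\ge c_0.$$
\end{lemma}

\begin{proof}
We drop the index $k$. All limits are as $k\to\infty$, and no constant depends on $k$.

\medskip

\noindent\textbf{Step 1: Normalization.}

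\medskip

\noindent Put $g=g_n$. The set $\{g\le1\}$ is convex and compact, with non-empty interior. By John's theorem, after an affine change of the parameter,
$$\{\abs\theta\le1\}\subset\{g\le1\}\subset\{\abs\theta\le d\}.$$
This change affects neither $\alpha_N$ nor $\alpha_N^*$. In the new parameter,
$$d\nu_\theta=\exp\bigl\{\theta\cdot Y-\psi(\theta)/n\bigr\}\,d\nu_0,$$
where $Y$ is an affine image of $T$ with mean zero under $\nu_0$, and
$$\psi(\theta)=nK(\nu_0,\nu_\theta)=g(\theta)-g(0)-\nabla g(0)\cdot\theta.$$
Convexity gives $\abs{\nabla g(0)}\le1$ and
\begin{equation}\label{coerc}
\abs\theta\le d+2d\,g(\theta),\qquad 0\le\psi(\theta)\le d+3d\,g(\theta).
\end{equation}
For $N\ge n$, write $t=(N-n)/n$ and $W_N=\sum_{i=n+1}^NY(X_i)$. Then
\begin{equation}\label{gN}
g_N(\theta)=g(\theta)+t\,\psi(\theta)-\theta\cdot W_N+\text{constant}.
\end{equation}

Let $E_\theta$ denote integration with respect to $\nu_\theta$. On the unit ball, $\psi\le2$, and so $nE_0\{\cosh(\theta\cdot Y)-1\}\le e^2$. Applying this to the coordinate vectors, we find $r=r(d)\le1/16$ such that
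\begin{equation}\label{mom}
n\,E_0\bigl(\abs Y^2e^{8r\abs Y}\bigr)\le C.
\end{equation}
Consequently, the first three derivatives of $\psi$ are bounded by $C$ on $\{\abs\theta\le2r\}$.

Pass to a subsequence along which the matrices $\nabla^2\psi(0)=n\operatorname{Cov}_{\nu_0}(Y)$ converge, and $g$ converges to some $\bar g$ in the sense of (C). Let $V$ be the range of the limit matrix, and let $U$ be the interior of $\{\bar g<\infty\}$. We write $\theta=y+z$, with $y\in V$ and $z\in V^\perp$. The superscript $\perp$ denotes projection on $V^\perp$. Either subspace may be trivial.

After decreasing $r$, for large $k$ the Hessian of $\psi|_V$ is at least $c$ times the identity on $\{\abs y\le2r\}$. On the other hand, $nE_0\abs{Y^\perp}^2\to0$. By \eqref{mom} and the Cauchy--Schwarz inequality, $nE_0(\abs{Y^\perp}\abs Ye^{2r\abs Y})\to0$. Hence, uniformly in $\abs y\le2r$,
\begin{equation}\label{slow}
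nE_y\abs{Y^\perp}^2\to0\quad\text{and}\quad\nabla\psi(y)^\perp\to0.
\end{equation}

We next show that
\begin{equation}\label{flat}
nK(\nu_y,\nu_{y+z})\to0\quad\text{if }\abs y\le2r\text{ and }y+z\in U.
\end{equation}
Put $Z=z\cdot(Y-E_yY)$. The left side of \eqref{flat} is at most $nE_y(e^Z-1-Z)$, and $nE_yZ^2\to0$ by \eqref{slow}. Take $q>1$ with $y+qz\in U$. Then $nE_y(e^{qZ}-1-qZ)$ stays bounded. For each $\kappa>0$, there is $C_\kappa$ such that
$$e^x-1-x\le C_\kappa x^2+\kappa\,(e^{qx}-1-qx)\quad\text{for all }x\in\R.$$
This proves \eqref{flat}.

\medskip

\noindent\textbf{Step 2: A condition under which $\alpha_N$ and $\alpha_N^*$ are close.}

\medskip

\noindent We claim that there are $\eta>0$, $t_0$ and $C$ with the following property. Suppose that, along any further subsequence, integers $N$ and non-random values of $W_N$ satisfy
\begin{equation}\label{good}
t\to\bar t\in[t_0,\infty),\qquad g_N(0)\le\eta\,N/n,\qquad W_N^\perp\to0.
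\end{equation}
Then
\begin{equation}\label{claim}
\limsup N H^2(\alpha_N,\alpha_N^*)\le C\,\bar t^{\,-1/2}.
\end{equation}
In proving this, we may pass to subsequences freely. The constants depend only on $d$ and on the two limits chosen in Step 1, and $t_0$ is taken large enough in terms of them.

Let $\hat y$ minimize $t\psi(y)-y\cdot W_N$ over $\{y\in V:\abs y\le2r\}$. By strong convexity and \eqref{gN},
$$ct\abs{\hat y}^2\le\hat y\cdot W_N-t\psi(\hat y)\le g_N(0)+1.$$
So $\abs{\hat y}<r$ if $\eta$ is small and $t_0$ is large. Thus, $\xi=W_N-t\nabla\psi(\hat y)$ belongs to $V^\perp$, and $\xi\to0$ by \eqref{slow} and \eqref{good}. Formula \eqref{gN} becomes
\begin{equation}\label{gN2}
g_N(\theta)=g(\theta)+t\,\varphi(\theta)-\xi\cdot\theta+\text{constant},\quad\text{where }\varphi(\theta)=nK(\nu_{\hat y},\nu_\theta).
\end{equation}
The function $\varphi$ is $g$ plus an affine function with bounded coefficients. We can therefore assume that $\hat y\to y_0$ and that $\varphi$ converges, in the sense of (C), to some $\bar\varphi$ with the same domain as $\bar g$. By \eqref{slow} and \eqref{flat},
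\begin{equation}\label{flat2}
\bar\varphi(y+z)=\bar\varphi(y)\quad\text{if }\abs y\le2r\text{ and }y+z\in U.
\end{equation}
The function $u\mapsto\bar\varphi(y_0+u)$, for $u\in V$ and $\abs u\le r$, inherits from $\psi$ the properties required of $f$ in Lemma \ref{laplace}. By \eqref{flat2} and convexity along segments starting at $y_0$,
\begin{equation}\label{low}
\bar\varphi(y+z)\ge c\,\min\bigl(\abs{y-y_0}^2,r^2\bigr)\quad\text{for all }y+z\in U.
\end{equation}

\smallskip

\noindent{\em The plug-in predictive.} Compare the values of \eqref{gN2} at $\theta_N$ and at $\hat y$, and use \eqref{coerc}. It follows that $\theta_N$, $g(\theta_N)$ and $\varphi(\theta_N)$ are bounded. Assume $\theta_N\to\theta'=y'+z'$ and $\varphi(\theta_N)\to b$. Then $\bar\varphi(\theta')\le b$ and
\begin{equation}\label{min}
\bar g(\theta')+\bar t\,b\le\bar g(\theta)+\bar t\,\bar\varphi(\theta)\quad\text{for all }\theta\in U.
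\end{equation}
The choice $\theta=y_0$ gives $b\le1/\bar t$. Applying \eqref{low} at $(y_0+\theta')/2\in U$, we get $\abs{y'-y_0}\le\gamma/2$, where $\gamma=C\,\bar t^{\,-1/2}<1$. Define
$$v=y_0+\frac{1-\gamma}\gamma\,(y_0-y')\quad\text{and}\quad\theta=(1-\gamma)\,\theta'+\gamma\,v.$$
Since $\abs v<1$, we have $\theta\in U$ and $\bar g(\theta)\le\bar g(\theta')+\gamma$. The projection of $\theta$ on $V$ is $y_0$, so $\bar\varphi(\theta)=0$ by \eqref{flat2}. Now \eqref{min} yields $\bar t\,b\le\gamma$. Hence,
\begin{equation}\label{one}
\limsup NH^2(\nu_{\hat y},\alpha_N)\le(1+\bar t\,)\,b\le C\,\bar t^{\,-1/2}.
\end{equation}

\smallskip

\noindent{\em The Bayesian predictive.} The unnormalized posterior density $e^{-g-t\varphi+\xi\cdot\theta}$ converges a.e.\ to $e^{-\bar g-\bar t\bar\varphi}$. By \eqref{coerc}, it is dominated by $Ce^{-\abs\theta/(4d)}$, even after multiplication by $1+\varphi$. Let $\bar\pi$ be the normalized limit. By \eqref{flat2}, on $\{\abs{y-y_0}\le r\}$ the marginal density of $y$ under $\bar\pi$ is proportional to
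$$w(y)\,e^{-\bar t\bar\varphi(y)},\quad\text{where }w(y)=\int_{V^\perp}e^{-\bar g(y+z)}dz.$$
By Pr\'ekopa's theorem, $w$ is log-concave. It is finite and positive for $\abs y<1$, so it is Lipschitz and bounded away from zero for $\abs y\le2r$. In particular, the normalizing constant of $\bar\pi$ is at least $c\,\bar t^{\,-d/2}$. Together with \eqref{low}, this gives
\begin{equation}\label{tail}
\int_{\abs{y-y_0}>r}(1+\bar t\,)\,\bar\varphi\,d\bar\pi\le C\,\bar t^{\,d/2}e^{-c\bar t}\le C/\bar t.
\end{equation}

Let $\Delta(\theta)=y-\hat y$ if $\abs{y-\hat y}\le r$, and $\Delta(\theta)=0$ otherwise. Put $\tilde\alpha=\int\nu_{\hat y+\Delta(\theta)}\,\pi_N(d\theta)$. By convexity,
$$NH^2(\alpha_N^*,\tilde\alpha)\le\int NH^2\bigl(\nu_\theta,\nu_{\hat y+\Delta(\theta)}\bigr)\,\pi_N(d\theta).$$
The integrand is at most $C(1+t)(1+\varphi)$. It tends to $0$ on $U\cap\{\abs{y-y_0}<r\}$ by \eqref{flat}, and it is at most $(1+t)\varphi$ where $\abs{y-\hat y}>r$. By dominated convergence and \eqref{tail},
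\begin{equation}\label{two}
\limsup NH^2(\alpha_N^*,\tilde\alpha)\le C/\bar t.
\end{equation}

For $\abs u\le r$, let $f_u=d\nu_{\hat y+u}/d\nu_{\hat y}$. Its gradient and Hessian in $u$ are
$$f_u\,(Y-\nabla\psi/n)\quad\text{and}\quad f_u\,\bigl\{(Y-\nabla\psi/n)^{\otimes2}-\nabla^2\psi/n\bigr\},$$
with the derivatives of $\psi$ taken at $\hat y+u$. By \eqref{mom}, both have $L^2(\nu_{\hat y})$-norm at most $C/\sqrt n$. Taylor's formula yields
$$H(\tilde\alpha,\nu_{\hat y})\le\frac C{\sqrt n}\,\Bigl\{\Bigl\lvert\int\Delta\,d\pi_N\Bigr\rvert+\int\abs\Delta^2d\pi_N\Bigr\}.$$
By Lemma \ref{laplace}, the limit of the term in braces is at most $C/\bar t$. Therefore, $\limsup NH^2(\tilde\alpha,\nu_{\hat y})\le C/\bar t$. Along with \eqref{one} and \eqref{two}, this proves \eqref{claim}.

\medskip

\noindent\textbf{Step 3: The condition persists with probability bounded away from zero.}

\medskip

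\noindent Let $R$ be the law under which $X_{n+1},X_{n+2},\ldots$ are i.i.d.\ with distribution $\nu_0$. Under $R$, the cumulant function of $W_N$ equals $t\psi$ on $\Theta$. For $t>0$, put $\rho=t/(t+\frac1{6d})$. By \eqref{gN} and \eqref{coerc},
\begin{align*}
g_N(0)+\tfrac12\,g(\theta_N)&\le1+\sup_\theta\bigl\{\theta\cdot W_N-t\psi(\theta)-\tfrac12\,g(\theta)\bigr\}\\
&\le2+\sup_\theta\bigl\{\theta\cdot W_N-(t+\tfrac1{6d})\,\psi(\theta)\bigr\}\le2+\rho^{-1}I_{W_N}(\rho W_N).
\end{align*}
By Lemma \ref{cramer} and \eqref{coerc}, there is $C_1=C_1(d)$ such that
$$E_R\,g_N(0)+E_R\,\psi(\theta_N)\le C_1\log(2+t)\quad\text{for all }N\ge n.$$
For an integer $a\ge2$, the event $A=\{g_{an}(0)\le2C_1\log(1+a)\}$ thus has $R(A)\ge1/2$. Moreover,
$$K\bigl(R|_{\F_{an}},P|_{\F_{an}}\bigr)=\sum_{N=n}^{an-1}\frac{E_R\,\psi(\theta_N)}n\le C_1\,a\log(1+a).$$
By \eqref{ent}, $P(A)\ge2c_0$ for some $c_0=c_0(a,d)>0$.

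Now apply Lemma \ref{super} with $\theta=0$. On $A$, the maximal inequality gives
$$P\Bigl(\sup_{N\ge an}\frac nN\,g_N(0)>\eta\Bigm|\F_{an}\Bigr)\le\frac{2C_1\log(1+a)+d/2}{a\,\eta},$$
which is at most $1/2$ if $a$ is large. The same lemma gives
$$K\bigl(P|_{\F_{Ln}},R|_{\F_{Ln}}\bigr)\le\sum_{N=n}^{Ln-1}\frac{E\,g_N(0)}N\le L\,(1+d/2).$$
Since $nE_0\abs{Y^\perp}^2\to0$, Kolmogorov's inequality shows that $\max_{N\le Ln}\abs{W_N^\perp}\to0$ in $R$-probability. By \eqref{ent}, the same is true in $P$-probability. Hence, there are numbers $\eta_k\to0$ such that the event
$$\bigl\{g_N(0)\le\eta\,N/n\text{ and }\abs{W_N^\perp}\le\eta_k\text{ for all }an\le N\le Ln\bigr\}$$
has probability at least $c_0-o(1)$.

Fix $a>t_0+1$ so large that, in addition, \eqref{claim} and Lemma \ref{KH} give $\limsup\delta_N<\epsilon$ whenever $\bar t\ge a-1$. This choice does not depend on $L$. For large $k$, on the event above, $\delta_N\le\epsilon$ for all $an\le N\le Ln$. Otherwise, we could extract a subsequence which satisfies \eqref{good} and has $\delta_N>\epsilon$.
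\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Let $\alpha$ be the limit given by Lemma \ref{super}. There are four steps.

\medskip

\noindent\textbf{Step 1: $K(P|_{\F_n},P^*|_{\F_n})=o(\log n)$.}

\medskip

\noindent Fix $\epsilon>0$ and integers $L_j\ge j\exp(dj^2/\epsilon)$. There is $J\ge s$ such that, for every state $(n,M_n)$ with $n\ge J$, some $j\in\{2,\ldots,J\}$ satisfies
\begin{equation}\label{trial}
P\bigl(\delta_N\le\epsilon\text{ for all }jn\le N\le L_jn\mid\F_n\bigr)\ge1/j.
\end{equation}
Otherwise, for each $k$ there would be a state with $n_k\ge k$ at which \eqref{trial} fails for all $2\le j\le k$. This contradicts Lemma \ref{runs}, on taking $j>\max(a,1/c_0)$.

Define stopping times as follows. Let $\tau_0=J$. Given $\tau_i$, let $j\ge2$ be the least index which satisfies \eqref{trial} at time $\tau_i$, and put
$$\tau_{i+1}=\min\{N\ge j\tau_i:\delta_N>\epsilon\}\wedge L_j\tau_i.$$
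Since $\delta_N\le d$,
$$E\Bigl\{\sum_{\tau_i\le N<\tau_{i+1}}\frac{\delta_N-2\epsilon}N\Bigm|\F_{\tau_i}\Bigr\}\le dj-\frac\epsilon j\,\log\frac{L_j}j\le0.$$
Let $n>J$, and sum over those $i$ for which $\tau_i<n$. There are at most $n$ of them, and the last block ends before time $Ln$, where $L=\max_{j\le J}L_j$. Therefore,
$$K\bigl(P|_{\F_n},P^*|_{\F_n}\bigr)=\sum_{N=s}^{n-1}\frac{E\,\delta_N}N\le dJ+2\epsilon\,\bigl\{1+\log(Ln)\bigr\}.$$
As $\epsilon$ is arbitrary, the claim follows. By \eqref{ent}, for any events $A_n\in\F_n$,
\begin{equation}\label{transfer}
P^*(A_n)=O(n^{-c})\text{ for some }c>0\quad\Longrightarrow\quad P(A_n)\to0.
\end{equation}

\medskip

\noindent\textbf{Step 2: $\alpha$ belongs to the family.}

\medskip

\noindent Let $b>0$ and $B=\{\abs\theta\ge b\}$. If $\abs{\theta_n}\ge3b$, the midpoint of $\theta_n$ and any $\theta\notin B$ lies in $B$. By \eqref{homo} with $u=1/2$, it follows that $\pi_n(B)\ge2^{-d-1}$. Under $P^*$, the mean of $\pi_n(B)$ is $\pi_s(B)$. Hence,
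$$P^*\bigl(\abs{\theta_n}\ge3b\bigr)\le2^{d+1}\pi_s(B)\le Ce^{-cb}.$$
By \eqref{transfer}, $\abs{\theta_n}/\log n\to0$ in $P$-probability. By Lemma \ref{super}, $n^{1/4}\norm{\alpha_n-\alpha}\to0$ in $P$-probability. Take a subsequence along which both limits hold a.s. Fix a path on which they hold and on which $M_n$ and $\alpha_n$ converge.

Since $\ell_n(\theta_n)\ge\ell_n(\theta_s)$,
$$\frac{d\alpha_n}{d\alpha_s}\ge\exp\bigl\{(\theta_n-\theta_s)\cdot(T-M_n)\bigr\}.$$
Let $A\in\mathcal B$ be such that $\alpha_s(A)>0$ and $T$ is bounded on $A$. Along the subsequence, $\alpha_n(A)\ge n^{-o(1)}$, which eventually exceeds $\norm{\alpha_n-\alpha}$. Thus, $\alpha(A)>0$. So $\alpha$ is equivalent to $\alpha_s$.

Along the whole sequence, then, $\log p_{\theta_n}=\theta_n\cdot T-\Lambda(\theta_n)$ converges in $\alpha_s$-probability to a finite limit. The affine functions of $T$ form a finite-dimensional space, and they determine their coefficients by (i). Hence, $\theta_n$ and $\Lambda(\theta_n)$ converge. Call $\theta_\infty$ the limit of $\theta_n$. Since $\alpha$ is a probability and $\Gamma$ is closed, $\theta_\infty\in\Theta$, $\Lambda(\theta_n)\to\Lambda(\theta_\infty)$ and $\alpha=\nu_{\theta_\infty}$.

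\medskip

\noindent\textbf{Step 3: $\theta_\infty$ is an interior point.}

\medskip

\noindent Let $\Theta_b=\{\abs\theta\le b,\ \Lambda(\theta)\le b\}$. There is $c_b>0$ such that
\begin{equation}\label{inv}
K(\nu_\theta,\nu_{\theta'})\ge c_b\min\bigl(\abs{\theta-\theta'}^2,1\bigr)\quad\text{for }\theta\in\Theta_b\text{ and }\theta'\in\Theta.
\end{equation}
To see this, take a set $A$ of finite $\lambda$-measure on which $T$ is bounded and is not a.e.\ confined to a hyperplane. On $A$, the densities $p_\theta$ with $\theta\in\Theta_b$ are uniformly bounded below. With $l=\log(p_\theta/p_{\theta'})$ and $\Phi$ as in Lemma \ref{KH},
$$K(\nu_\theta,\nu_{\theta'})=\int\Phi(l)\,d\nu_\theta\ge c\int_A\min(l^2,1)\,d\lambda.$$
Near zero, the last integral is a positive definite quadratic form in the coefficients of $l$. It is also non-decreasing along rays. This proves \eqref{inv}.

Define
\begin{gather*}
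A_n=\bigl\{\theta_n\in\Theta_b,\ \operatorname{dist}(\theta_n,\partial\Theta)\le n^{-1/4}\bigr\},\\
B_n=\bigl\{\theta:\abs\theta\le b+1,\ \operatorname{dist}(\theta,\partial\Theta)\le2n^{-1/4}\bigr\}.
\end{gather*}
By \eqref{meang}, $\pi_n(g_n\le2d)\ge1/2$. By \eqref{twoK} and \eqref{inv}, $\{g_n\le2d\}\subset B_n$ on $A_n$ for large $n$. Since $\Theta$ is convex, $B_n$ has volume $O(n^{-1/4})$. Hence,
$$P^*(A_n)\le2\,\pi_s(B_n)=O(n^{-1/4}),$$
and $P(A_n)\to0$ by \eqref{transfer}. On the other hand, Lemma \ref{super} and \eqref{inv} show that $n^{1/4}\abs{\theta_n-\theta_\infty}\to0$ in $P$-probability. Therefore, $P(\theta_\infty\in\partial\Theta\cap\Theta_{b-1})=0$ for every $b$.

\medskip

\noindent\textbf{Step 4: $P$ and $P^*$ are equivalent.}

\medskip

\noindent Let $\Omega_0$ be the event that $\theta_n$ converges to an interior point of $\Theta$. We have just seen that $P(\Omega_0)=1$. If $\theta$ is interior and the observations are i.i.d.\ from $\nu_\theta$, then $M_n\to\nabla\Lambda(\theta)$ a.s., and $\theta_n\to\theta$ by the inverse function theorem. Since $\pi_s(\partial\Theta)=0$, it follows that $P^*(\Omega_0)=1$ and that $\theta_\infty$ has law $\pi_s$ under $P^*$.

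Fix a path in $\Omega_0$, and take $r>0$ such that the ball of center $\theta_\infty$ and radius $4r$ lies in $\Theta$. For large $n$, we have $M_n=\nabla\Lambda(\theta_n)$. By convexity, $g_n(\theta)\ge cn\abs{\theta-\theta_n}$ if $\abs{\theta-\theta_n}>r$, so this region has exponentially small $\pi_n$-probability. On its complement, Lemma \ref{laplace} applies with $w=1$, $t=n$ and $f(u)=g_n(\theta_n+u)/n$. Also, $u\mapsto p_{\theta_n+u}/p_{\theta_n}$ has first and second derivatives bounded in $L^2(\alpha_n)$ for $\abs u\le r$. By Taylor's formula, $H(\alpha_n,\alpha_n^*)=O(1/n)$.

Thus, $\sum_nH^2(\alpha_n,\alpha_n^*)<\infty$ a.s.\ under both laws, and they are equivalent by (A). The law of $\theta_\infty$ under $P$ is then equivalent to $\pi_s$, and hence to Lebesgue measure on $\Theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rate}}]
The two inequalities are contained in Lemma \ref{super}. Let $D_n=2nK(\nu_{\theta_\infty},\nu_{\theta_n})$. Under $P^*$, given $\theta_\infty$ and $\F_m$, the later observations are i.i.d.\ from $\nu_{\theta_\infty}$. By the central limit theorem and Taylor's formula, the conditional law of $D_n$ tends to $\chi^2_d$. So, for bounded continuous $f$,
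$$\int Z\,f(D_n)\,dP^*\longrightarrow\int Z\,dP^*\int f\,d\chi^2_d$$
whenever $Z$ is $P^*$-integrable and $\F_m$-measurable for some $m$. Such variables are dense in $L^1(P^*)$. Hence, we can take $Z=dP/dP^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{merge}}]
The conditional law of $\theta_\infty$ given $\F_n$ is $\Pi_n$ under $P$ and $\pi_n$ under $P^*$. By Theorem \ref{main} and (B), $\norm{\Pi_n-\pi_n}\to0$ a.s.\ under both laws. Since $P^*=\int\nu_\theta^\infty\,\pi_s(d\theta)$, the convergence holds $\nu_\theta^\infty$-a.s.\ for Lebesgue-almost every $\theta\in\Theta$.
\end{proof}

\end{document}
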